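# 整数点集合の重み付き $L_1$ 線形近似問題に対する $o(n^2)$ 時間アルゴリズム

Claude

*Autonomous unpublished manuscript*

平面上の $n$ 点からの重み付きEuclid距離の和を最小にする直線を厳密に求める。座標と正の重みが $O(\log n)$ ビットの整数であるとき、word RAM上で $O(n^2(\log\log n)^5/\log n)$ 時間、$O(n)$ 領域の決定性アルゴリズムが得られる。

# Weighted $L_1$ Linear Approximation of Integer Points in $o(n^2)$ Time

This paper considers the exact computation of a line minimizing the weighted sum of orthogonal distances to $n$ points. The best time bound has been $O(n^2)$ since the 1980s. For coordinates and positive weights that are $O(\log n)$-bit integers, a deterministic word RAM algorithm is given which takes $O(n^2(\log\log n)^5/\log n)$ time and $O(n)$ space. Under the same assumptions, the $O(n^d)$ bound for fitting a hyperplane in fixed dimension $d\ge2$ is reduced to $O(n^d(\log\log n)^{2d+1}/\log^{d-1}n)$, again in linear space. General position is not required.

## 1. Introduction

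A line with the least total distance from a set of points serves as a robust fit in statistics and as the site of a linear facility in location theory. The following two problems are studied here.

**Problem 1.1. The Weighted Orthogonal $L_1$ Problem.** *For points $p_1,\dots,p_n\in\mathbb R^2$ with weights $w_i>0$, find $a\in\mathbb R^2\setminus\{0\}$ and $b\in\mathbb R$ minimizing*

$$D_o(a,b)=\sum_{i=1}^n w_i\frac{|a\cdot p_i+b|}{\|a\|}.$$

**Problem 1.2. The $d$-Dimensional Problem.** *Minimize the same function for $p_i,a\in\mathbb R^d$, where $d\ge2$ is fixed.*

Megiddo and Tamir [15] solve Problem 1.1 in $O(n^2\log n)$ time, and Lee and Ching [13] in $O(n^2)$ time. Yamamoto, Kato, Imai and Imai [17] obtain $O(n^2)$ time with $O(n)$ space, as well as $O(n^d)$ time for Problem 1.2 (see also [10]). For unit weights in the plane, they reach $O(n^{1.5}\log^2n)$ time by tracing the median belt of the dual arrangement.

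The unit-weight bound has since fallen along with the bounds on halving lines. Dey's theorem [7] gives $n^{4/3+o(1)}$ time, and the bound recently announced by Gu [8] gives $n^{1+o(1)}$. These advances do not carry over to general weights, because a weighted median belt can contain $\Omega(n^2)$ candidate solutions (an example of Welzl, reported in [17]). No $o(n^2)$ bound for Problem 1.1 appears to have been published, even for integer data. Nor does one appear to follow from the recent subquadratic algorithm for 3SUM [1].

This paper improves both weighted bounds of [17] on the word RAM, for coordinates and weights of $O(\log n)$ bits. The saving is nearly a factor of $\log^{d-1}n$. In the plane, the running time is thus smaller than the worst-case number of candidates. No improvement is claimed for arbitrary real inputs or for the unit-weight case.

The dual space is cut into cells, each crossed by about $\log n$ hyperplanes. A cell has about $\log^d n$ candidates, and the best one is identified in $O(\log n\log\log n)$ time from a few linear combinations of the polynomials that compare them.

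Several ingredients come from earlier work. The subdivision is Chazelle's [6], with a rounding step added to control bit lengths. Small subproblems and table lookup are used to save logarithms for 3SUM and related geometric problems in [3, 5]. Evaluation by tables modulo small primes follows Kedlaya and Umans [12]. Inferring many signs from few queries is in the spirit of Kane, Lovett and Moran [11], who treat linear forms. The choice of queries uses isolation [16] and four-wise independent signs [2].

## 2. Preliminaries

This section fixes the model and the notation, and states three known results.

Words have $\Theta(\log n)$ bits. Integer arithmetic, comparisons, shifts, bitwise operations and memory accesses take constant time. An integer is *short* if its absolute value is $n^{O(1)}$, and a rational is short if it is a quotient of short integers. The input consists of short integers. Hidden constants may depend on $d$ and on the exponent bounding the input, and $n$ is assumed to be large. Put

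$$L=\log_2n,\qquad \lambda=\log_2L.$$

Write $z=(a,b)$ and $u_i=w_i(p_i,1)\in\mathbb Z^{d+1}$. Then

$$D_o(z)=\frac{F(z)}{\|a\|},\qquad F(z)=\sum_{i=1}^n|u_i\cdot z|,$$

where $D_o(z)=\infty$ if $a=0$. Since $D_o$ is invariant under nonzero scaling, it suffices to search the $d+1$ *cubes* $\{z: z_k=1,\ \|z\|_\infty\le1\}$. Each is identified with $[-1,1]^d$. The hyperplanes $u_i\cdot z=0$ cut a cube into polytopes on which $F$ is linear. The vertices of these polytopes are called *candidates*.

The $i$th hyperplane *crosses* a set if $u_i\cdot z$ takes both positive and negative values on it. For a simplex $\Delta$ in a cube, let $H_\Delta$ be the list of hyperplanes crossing it. Let $s_\Delta$ be the sum of the remaining vectors $\pm u_i$, each signed so as to be nonnegative on $\Delta$. On the cone over $\Delta$,

$$F(z)=s_\Delta\cdot z+\sum_{i\in H_\Delta}|u_i\cdot z|.\tag{1}$$

**Fact 2.1** [14]. *For fixed $\varepsilon>0$ and a list $H$ of $k$ hyperplanes, a sublist $A$ of constant size can be found deterministically in $O(k)$ time such that, for every segment, the fractions of $H$ and of $A$ crossing it differ by at most $\varepsilon$.*

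The only geometric operation needed is to list the faces of the arrangement of a sublist, which uses determinants of constant order.

**Fact 2.2** [9]. *With probability at least $3/4$, a sample of $O(\varepsilon^{-1}\log\varepsilon^{-1})$ independent uniform draws from $A$ contains, for every segment crossed by more than $\varepsilon|A|$ members of $A$, a hyperplane crossing that segment.*

**Fact 2.3** [4, Chapter 13]. *Consider $k\ge2$ polynomials of bounded degree in $M$ variables with $\tau$-bit integer coefficients. They take $k^{O(M)}$ sign vectors on $\mathbb R^M$, and these can be listed deterministically in $k^{O(M)}\tau^{O(1)}$ time.*

## 3. Orthogonal $L_1$ Problem

First, it is shown that a small part of each cube may be ignored. Second, the rest is divided into simplices crossed by few hyperplanes. Third, tables are developed for evaluating polynomials and testing their signs. Finally, these tables are applied to each simplex.

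**Lemma 3.1.** *If $F$ is linear on a polytope, then the minimum of $D_o$ over the polytope is attained at a vertex.*

*Proof.* Let $\theta$ be the least value at the vertices $z_j=(a_j,b_j)$. If $\theta=\infty$, then $a=0$ throughout. Otherwise every convex combination $z=\sum\alpha_jz_j$ satisfies

$$F(z)=\sum\alpha_jF(z_j)\ge\theta\sum\alpha_j\|a_j\|\ge\theta\|a\|.\qquad\square$$

**Lemma 3.2.** *There is an integer constant $\kappa$ with the following property. Let $X$ be a subset of the cubes that omits at most $n^{-\kappa}$ of the volume of each. From a short point minimizing $D_o$ over $X$, a global optimum can be found in $O(n)$ time.*

*Proof.* By Lemma 3.1, some candidate $z^*=(a^*,b^*)$ is optimal. By Cramer's rule, the candidates and their finite values of $D_o^2$ are short. Hence, for some constant $c$, every candidate satisfying

$$D_o(z)^2<D_o(z^*)^2+n^{-c}\tag{2}$$

is optimal. Also $\|a^*\|\ge n^{-O(1)}$, and $F$ has Lipschitz constant $n^{O(1)}$. So (2) holds on a ball of radius $n^{-O(1)}$ about $z^*$. For large $\kappa$ this ball meets $X$, and the given minimizer $z$ satisfies (2).

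Intersect all data hyperplanes and facet hyperplanes of the cube that contain $z$. If the resulting flat is a point, then $z$ is a candidate. Otherwise take a line through $z$ in the flat, and follow it in both directions to the first new data or facet hyperplane. On this segment $F$ is linear, so by Lemma 3.1 one endpoint is no worse than $z$. Moving there lowers the dimension of the flat. At most $d$ such steps, each taking $O(n)$ time, give a candidate satisfying (2). $\square$

### 3.1. Subdividing the Dual Space

The next lemma is the basic step of [6]. A proof is included to cover degenerate inputs. Let $\chi_\Delta$ count the ordered $d$-tuples from $H_\Delta$ that meet in exactly one point, interior to $\Delta$.

**Lemma 3.3.** *For each fixed integer $\rho\ge2$ there is an $r=O(\rho\log\rho)$ with the following property. A simplex $\Delta$ with short vertices and $k=|H_\Delta|\ge1$ can be divided in $O(k)$ time into at most*

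$$c_d\left(r^{d-1}+r^d\chi_\Delta/k^d\right)$$

*simplices with short vertices, each crossed by at most $k/\rho$ hyperplanes. Here $c_d\ge1$ depends only on $d$.*

*Proof.* Put $\varepsilon=1/((d+1)^2\rho)$, and let $r\ge1/\varepsilon$ be the sample size in Fact 2.2. Obtain $A\subseteq H_\Delta$ from Fact 2.1 with error $1/r$. For a sample $R$ of $r$ draws from $A$, cut $\Delta$ by $R$ and take the barycentric subdivision.

No edge of a resulting simplex is crossed by $R$. With probability at least $3/4$, therefore, every edge is crossed by at most $2\varepsilon k$ members of $H_\Delta$. A hyperplane crossing a simplex crosses one of its edges, so each simplex is then crossed by at most $k/\rho$ members.

Define $\chi(A)$ and $\chi(R)$ in the same way as $\chi_\Delta$. When $d-1$ entries of a tuple are fixed, either no hyperplane completes it to a counted tuple, or exactly those crossing a certain segment do. Changing the distribution of one entry at a time gives

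$$\chi(A)/|A|^d\le\chi_\Delta/k^d+d/r.$$

By Markov's inequality, $\chi(R)\le4r^d(\chi_\Delta/k^d+d/r)$ with probability at least $3/4$.

The simplices correspond to chains of faces $P_0\subset\dots\subset P_d$. For each $i\ge1$, choose a member of $R$ or a facet hyperplane of $\Delta$ that contains $P_{i-1}$ but not $P_i$. This $d$-tuple determines the affine hulls of the faces, and so belongs to at most $2^d$ chains. If $P_0$ is interior, the tuple is counted by $\chi(R)$. Otherwise it can be chosen to include a facet hyperplane. Hence there are $O(\chi(R)+r^{d-1})$ simplices.

Some sample thus meets both requirements. It is found by trying all $|A|^r=O(1)$ samples. $\square$

Repeated use of Lemma 3.3 would increase the bit lengths at every level. To prevent this, put $\delta=n^{-\kappa-d-1}$ and *trim* each piece as follows. A piece of volume less than $\delta$ is discarded. In any other piece, move each vertex a fraction $\delta$ of the way to the centroid, and round its coordinates to multiples of $\delta^3$.

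A retained piece has heights $\Omega(\delta)$, so rounding changes barycentric coordinates by $O(\delta^2)$. These were at least $\delta/(d+1)$, so the new simplex lies inside the old one. The barycentric coordinates of the new vertices form a matrix $I+O(\delta)$. Thus trimming any piece loses volume $O(\delta)$, and all retained vertices lie on one fixed grid.

Let $1\le m\le n$ and $n_j=n/\rho^j$. Start at depth $0$ with a triangulation of the cube. A simplex at depth $j$ with $|H_\Delta|\le n_{j+1}$ is its own only child. Any other is divided by Lemma 3.3, and its trimmed pieces are its children. Stop at the first depth with $n_j\le m$.

Simplices at the same depth have disjoint interiors, so $\sum\chi_\Delta\le n^d$. The number $S_j$ of pieces produced at depth $j$, including discarded ones, therefore satisfies

$$S_{j+1}\le c_dr^{d-1}S_j+c_dr^d\rho^{d(j+1)}.$$

Fix $\rho$ so large that $c_dr^{d-1}\le\rho^d/2$. Then $S_j=O(\rho^{dj})$, and the total volume lost is $O(n^d\delta)\le n^{-\kappa}$.

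The lists $H_\Delta$ and vectors $s_\Delta$ of the children are computed from those of the parent in $O(n_j)$ time. The total time is $O(\sum_jS_jn_j)$, and a depth-first traversal uses $O(\sum_jn_j)$ space. This proves the following.

**Lemma 3.4.** *In $O(n^d/m^{d-1})$ time and $O(n)$ space, one can generate, one at a time, $O((n/m)^d)$ simplices covering all but $n^{-\kappa}$ of the volume of each cube. Each has short vertices, satisfies $|H_\Delta|\le m$, and comes with $H_\Delta$ and $s_\Delta$.*

### 3.2. Evaluating Polynomials

In this subsection and the next, all polynomials have bounded degree and short integer coefficients. They are evaluated at short points $x\in\mathbb Z^M$, and the exponents in these bounds are fixed in advance.

**Lemma 3.5.** *Let $M\le L/\lambda^2$. A list of $O(L/\lambda)$ polynomials can be preprocessed in $n^{o(1)}$ time so that all its values at $x$ are computed exactly in $O(L)$ time. Additional tables, shared by all lists, take $n^{1/3+o(1)}$ time to build.*

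*Proof.* The values are bounded in absolute value by some $B=n^{O(1)}$. Take primes in increasing order until their product exceeds $2B$. By Chebyshev's estimates there are $O(L/\lambda)$ of them, each of size $O(L)$. A residue occupies $O(\lambda)$ bits, so $O(L/\lambda)$ residues fit in $O(1)$ words.

Split the primes into $O(1)$ groups, each with at most $L/3$ bits of packed residues. For each group, tabulate the conversions in both directions between packed residues and a residue modulo the product of the group. Division and Chinese remaindering over these $O(1)$ products then convert between an integer and all its packed residues in constant time.

A packed matrix of residues with $O(L/\lambda)$ rows and columns can be transposed in $O(L)$ time. Pad it to a square whose side is a power of two. For each of the $O(\lambda)$ index bits $j$, exchange entries $(i,i')$ and $(i+2^j,i'-2^j)$ whenever bit $j$ is $0$ in $i$ and $1$ in $i'$. This takes $O(1)$ masks and shifts per pair of rows.

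For each prime $q$, tabulate the packed values of the list modulo $q$, indexed by $x\bmod q$. There are $2^{O(M\lambda)}=n^{o(1)}$ entries. To evaluate at $x$, convert its coordinates, transpose, make one lookup per prime, transpose again, and convert back. $\square$

### 3.3. Testing Many Signs

Lemma 3.5 handles only $O(L/\lambda)$ polynomials. When only signs are wanted, any polylogarithmic number can be handled in nearly the same time.

**Lemma 3.6.** *Let $f_1,\dots,f_N$ be polynomials in $M$ variables, where $N\le L^{O(1)}$. There is a constant $\gamma\in(0,1]$, depending only on the fixed degree and exponents, such that the following holds for $M\le\gamma L/\lambda^2$. In $O(n^{1/2})$ time one can build a list of $n^{o(1)}$ Boolean vectors and a data structure. Given $x$, the structure returns in $O(L\lambda)$ time a pointer to a list entry recording exactly which inequalities $f_v(x)\ge0$ hold.*

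The proof keeps a guess for the values and halves the number of badly guessed coordinates in each round.

**Rounded values.** Pad the family so that $N$ is a power of two. Put $y_v=2f_v(x)+1$. This integer is nonzero, and it is positive exactly when $f_v(x)\ge0$. Choose $K=O(L)$ so that always $|y_v|<2^K$.

For an integer $t$, let $\langle t\rangle$ keep its sign and its leading $11+\log_2N$ bits, with the other bits set to zero. Then

$$|t-\langle t\rangle|\le\eta|\langle t\rangle|\le\eta|t|,\qquad \eta=\frac1{1024N}.\tag{3}$$

For short $t$, the value $\langle t\rangle$ has an $O(\lambda)$-bit floating-point code, computed in $O(\lambda)$ time by binary search for the leading bit.

Let $g(x)=(\langle y_1\rangle,\dots,\langle y_N\rangle)$ and $T=\{\langle t\rangle:|t|<2^K\}$, so that $|T|=L^{O(1)}$. The vector $g(x)$ is determined by the signs of the polynomials $2f_v+1-t$ for $t\in T$. Fact 2.3 therefore yields, in $n^{o(1)}$ time, a set $G\subseteq(T\setminus\{0\})^N$ containing every possible $g(x)$, with

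$$\log|G|=O(M\lambda).\tag{4}$$

For $g,h\in G$, define

$$\operatorname{Err}(g,h)=\{v:g_v/h_v\notin[1/2,2]\}.$$

A round starts with a guess $h\in G$ and a power of two $e$, with $1\le e\le N$, such that $|\operatorname{Err}(g(x),h)|\le e$. Initially $e=N$ and $h$ is arbitrary. The two steps below produce a guess with at most $e/2$ errors. After $1+\log_2N$ rounds there are no errors, and the guess has the signs of $y$. The required list consists of the sign vectors of the members of $G$.

**First step: linear combinations.** Put $\omega_v=\lceil2^K/|h_v|\rceil$, so that $2^K\le\omega_v|h_v|<2^{K+1}$. For $\sigma\in\{-1,0,1\}^N$, define

$$Q_\sigma(g)=\sum_v\sigma_v\omega_vg_v,\qquad \|g\|_\sigma=\sum_v|\sigma_v|\,\omega_v|g_v|.$$

Let $I_\sigma(g)$ be the closed interval with center $Q_\sigma(g)$ and radius $3\eta\|g\|_\sigma$. The quantity $Q_\sigma(y)$ is a polynomial in $x$ with short integer coefficients, and two applications of (3) give

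$$\langle Q_\sigma(y)\rangle\in I_\sigma(g(x)).\tag{5}$$

Let $G_1=\{g\in G:|\operatorname{Err}(g,h)|\le e\}$, which contains $g(x)$. For $g,g'\in G_1$, put

$$\operatorname{Far}(g,g')=\left\{v:|g_v-g'_v|>\tfrac1{16}\max(|h_v|,|g_v|,|g'_v|)\right\}.$$

Consider a random $\sigma$ whose support $U$ contains each index with probability $1/(8e)$, pairwise independently. Its signs are unbiased, four-wise independent, and independent of $U$. Random polynomials of degrees at most one and three over the field with $8N$ elements provide such a sample space, of size $(8N)^6$.

**Claim.** *If $g,g'\in G_1$ and $|\operatorname{Far}(g,g')|>e/8$, then $I_\sigma(g)$ and $I_\sigma(g')$ are disjoint with probability more than $1/600$.*

To prove the claim, take $V\subseteq\operatorname{Far}(g,g')$ of size $\lceil e/8\rceil$. The set $E=V\cup\operatorname{Err}(g,h)\cup\operatorname{Err}(g',h)$ has at most $3e$ elements. For each $v\in V$,

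$$\Pr[U\cap E=\{v\}]\ge\frac1{8e}-\frac{3e}{64e^2}=\frac5{64e}.$$

These events are disjoint, so one of them occurs with probability at least $5/512$. Fix such $U$ and $v$, and put

$$\mu=\omega_v\max(|h_v|,|g_v|,|g'_v|)\ge2^K.$$

Every other $j\in U$ lies outside $E$, so $\omega_j|g_j|$ and $\omega_j|g'_j|$ are at most $4\mu$. The radii of the two intervals therefore sum to at most $24\eta N\mu<\mu/32$.

Let $Z=Q_\sigma(g)-Q_\sigma(g')$. Averaging over the signs gives

$$\mathbb E Z^2=\sum_{j\in U}\omega_j^2(g_j-g'_j)^2>(\mu/16)^2,\qquad \mathbb E Z^4\le3(\mathbb E Z^2)^2.$$

By the Paley–Zygmund inequality, $|Z|>\mu/32$ with probability at least $3/16$. Since $(5/512)(3/16)>1/600$, the claim follows.

During preprocessing, repeatedly choose the $\sigma$ in the sample space that separates the most pairs covered by the claim and not yet separated. Each choice removes at least a $1/600$ fraction of them. By (4), $O(M\lambda)$ choices separate them all.

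Given $x$, compute the answers $\langle Q_\sigma(y)\rangle$ for these choices. A table maps the string of answers to some $g'\in G_1$ whose intervals contain them. By (5) such a vector exists, and it is not separated from $g(x)$. Hence

$$|\operatorname{Far}(g(x),g')|\le e/8.\tag{6}$$

**Second step: single coordinates.** The first step does not resolve values much smaller than their guesses. These are now treated directly. Write $g=g(x)$ and

$$S=\{v:|g'_v|<|h_v|/2\}.$$

Since $S\subseteq\operatorname{Err}(g',h)$, its size is at most $e$. For $v\notin S\cup\operatorname{Far}(g,g')$,

$$|g_v-g'_v|\le\tfrac1{16}\max(2|g'_v|,|g_v|).$$

This rules out $|g_v|>2|g'_v|$, and so gives $g_v/g'_v\in[7/8,9/8]$. By (6), $g$ belongs to

$$G_2=\{g''\in G: g''_v/g'_v\in[7/8,9/8]\text{ for all but at most }e/8\text{ indices }v\notin S\}.$$

If two members of $G_2$ differ at more than $e/4$ indices of $S$, then more than a quarter of $S$ distinguishes them. The same greedy procedure selects in advance $O(M\lambda)$ indices distinguishing all such pairs.

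Given $x$, compute $g_v=\langle y_v\rangle$ at these indices, and look up an $h'\in G_2$ agreeing with the answers. Inside $S$, the vectors $g$ and $h'$ differ at no more than $e/4$ indices. Outside $S$, with at most $e/8+e/8$ exceptions, $g_v/h'_v\in[7/9,9/7]$. Thus $|\operatorname{Err}(g,h')|\le e/2$, which completes the round.

**Cost.** The polynomials and the table of a step depend only on its state, which is $(h,e)$ or $(h,e,g')$. By (4) there are $n^{o(1)}$ states, and each is represented by a pointer. The greedy choices take $n^{o(1)}$ time.

A step has $O(M\lambda)$ answers, occupying $O(M\lambda^2)$ bits. Choose $\gamma$ so that this is at most $L/3$. Each table then has at most $n^{1/3}$ entries, each filled by searching $G$. The entire preprocessing, including that of Lemma 3.5, takes $n^{1/3+o(1)}$ time.

For a given $x$, a step evaluates $O(L/\lambda)$ polynomials by Lemma 3.5, rounds their values, and makes one lookup. This takes $O(L)$ time, and there are $O(\lambda)$ steps. Lemma 3.6 is proved. $\square$

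### 3.4. The Weighted Problem

Consider a simplex $\Delta$ from Lemma 3.4. The cone over it is given by inequalities $t_j\cdot z\ge0$ for $j=0,\dots,d$, where the short integer vectors $t_j$ are computed from the vertices. Relabel the vectors of $H_\Delta$ as $u_1,\dots,u_m$, padding with zero vectors. The subproblem is described by

$$x=(t_0,\dots,t_d,u_1,\dots,u_m,s_\Delta)\in\mathbb Z^M,\qquad M=(d+1)(m+d+2).$$

For each ordered $d$-tuple $J$ of the vectors $t_j$ and $u_i$, let $z_J=(a_J,b_J)$ be their generalized cross product, the vector of signed $d\times d$ minors. Call $J$ *admissible* if $a_J\ne0$ and $t_j\cdot z_J\ge0$ for all $j$.

Every admissible $z_J$ is a positive multiple of a point of $\Delta$. Conversely, every vertex with $a\neq0$ of the subdivision of $\Delta$ by $H_\Delta$ is a positive multiple of an admissible $z_J$. The correct sign is available because exchanging two entries of $J$ negates $z_J$. By Lemma 3.1, a best admissible $J$ therefore minimizes $D_o$ over $\Delta$. It is found by two uses of Lemma 3.6.

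First, apply the lemma to the polynomials

$$t_j\cdot z_J,\qquad u_i\cdot z_J,\qquad \|a_J\|^2-1.$$

As polynomials in $x$, these are the same for every simplex. The returned entry determines the admissible tuples and the signs needed to remove the absolute values in (1). It thus determines, for each admissible $J$, a polynomial $F_J$ of degree at most $d+1$ with $F_J(x)=F(z_J)$.

Second, for each entry of the first list, prepare a separate structure for the polynomials

$$F_{J'}^2\|a_J\|^2-F_J^2\|a_{J'}\|^2\qquad(J,J'\text{ admissible}).$$

Such a polynomial is nonnegative at $x$ exactly when $D_o(z_J)\le D_o(z_{J'})$. The entry returned by this structure determines a best $J$, which is stored with the entry in advance.

All these families have degree at most $4d+2$, short coefficients, and $m^{O(1)}$ members. Take the largest $m$ permitted by Lemma 3.6, so that $m=\Theta(L/\lambda^2)$. The $n^{o(1)}$ structures are built once, in $n^{1/2+o(1)}$ time and space. Each simplex is then solved in $O(L\lambda)$ time.

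The algorithm keeps the best point over all simplices and converts it to a global optimum by Lemma 3.2. With Lemma 3.4, the total time is

$$O\!\left(\frac{n^d}{m^{d-1}}+\Big(\frac nm\Big)^dL\lambda\right)=O\!\left(\frac{n^d\lambda^{2d+1}}{L^{d-1}}\right).$$

The main results follow.

**Theorem 3.1.** *For $n$ points in the plane whose coordinates and positive weights are $O(\log n)$-bit integers, the weighted orthogonal $L_1$ problem can be solved exactly and deterministically on the word RAM in $O(n^2(\log\log n)^5/\log n)$ time and $O(n)$ space.*

**Theorem 3.2.** *Under the same assumptions, for every fixed $d\ge2$, the $d$-dimensional problem can be solved exactly and deterministically in $O(n^d(\log\log n)^{2d+1}/\log^{d-1}n)$ time and $O(n)$ space.*

## 4. Conclusion

For $O(\log n)$-bit integer data on the word RAM, the $O(n^2)$ and $O(n^d)$ bounds of [17] have been improved while keeping exactness, determinism and linear space. An optimal line can be found in less time than is needed, in the worst case, to list the vertices of the weighted median belt.

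The interest of the result is theoretical, since the constants are large. Lemma 3.6 uses no property of the $L_1$ norm and may be useful for other searches over arrangements. Bounded precision is essential both to the trimming and to the residue tables, so the method does not decide whether $o(n^2)$ time is possible for arbitrary real inputs.

## References

[1] J. Alman and V. Vassilevska Williams: Truly subquadratic 3SUM and truly subcubic APSP via triangles in sparse lopsided graphs. arXiv:2610.06783, 2026.

[2] N. Alon, Y. Matias and M. Szegedy: The space complexity of approximating the frequency moments. *J. Comput. Syst. Sci.*, 58 (1999), 137–147.

[3] I. Baran, E. D. Demaine and M. Pătraşcu: Subquadratic algorithms for 3SUM. *Algorithmica*, 50 (2008), 584–596.

[4] S. Basu, R. Pollack and M.-F. Roy: *Algorithms in Real Algebraic Geometry*, 2nd ed. Springer, 2006.

[5] T. M. Chan: More logarithmic-factor speedups for 3SUM, (median,+)-convolution, and some geometric 3SUM-hard problems. *ACM Trans. Algorithms*, 16 (2020).

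[6] B. Chazelle: Cutting hyperplanes for divide-and-conquer. *Discrete Comput. Geom.*, 9 (1993), 145–158.

[7] T. K. Dey: Improved bounds for planar $k$-sets and related problems. *Discrete Comput. Geom.*, 19 (1998), 373–382.

[8] Q. Gu: Planar $k$-sets and halving lines: the exponent is one. Preprint, Hexagon 2612.02442v1, 2026; as reported by A. F. Holmsen and D. Lee, arXiv:2612.34200.

[9] D. Haussler and E. Welzl: $\varepsilon$-nets and simplex range queries. *Discrete Comput. Geom.*, 2 (1987), 127–151.

[10] M. E. Houle, H. Imai, K. Imai, J.-M. Robert and P. Yamamoto: Orthogonal weighted linear $L_1$ and $L_\infty$ approximation and applications. *Discrete Appl. Math.*, 43 (1993), 217–232.

[11] D. M. Kane, S. Lovett and S. Moran: Near-optimal linear decision trees for $k$-SUM and related problems. *J. ACM*, 66 (2019).

[12] K. S. Kedlaya and C. Umans: Fast polynomial factorization and modular composition. *SIAM J. Comput.*, 40 (2011), 1767–1802.

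[13] D. T. Lee and Y. T. Ching: The power of geometric duality revisited. *Inform. Process. Lett.*, 21 (1985), 117–122.

[14] J. Matoušek: Approximations and optimal geometric divide-and-conquer. *J. Comput. Syst. Sci.*, 50 (1995), 203–208.

[15] N. Megiddo and A. Tamir: Finding least-distances lines. *SIAM J. Algebraic Discrete Methods*, 4 (1983), 207–211.

[16] L. G. Valiant and V. V. Vazirani: NP is as easy as detecting unique solutions. *Theoret. Comput. Sci.*, 47 (1986), 85–93.

[17] P. Yamamoto, K. Kato, K. Imai and H. Imai: Algorithms for $L_1$ linear approximation of points. Technical report; see also *Proc. 4th ACM Symp. on Computational Geometry*, 1988, 352–361.
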